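# Committing from Public Loads in Multi-agent Bandits with Stochastic Sharable Arm Capacities: Nearly Tight Round Bounds for Every Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sharable-arm bandit model of Xie et al., $K$ identical players must spread over $M$ arms according to a known target profile, guided by the public load of each arm. We bound the optimal expected number of rounds for every target, over all symmetric algorithms that use this load feedback. The bounds depend on two explicit indices $A$ and $B$ of the target. For $K\ge M^2$ the optimum is $(1+o(1))\log_2A$ as $A\to\infty$. For $K\le M^2$ it lies between $\Omega(1+B/\ln(2+B))$ and $O(1+B)$, and the upper bound is tight when the average load is at least $(\ln\ln K)^{\varepsilon}$. Thus a family of targets can be reached in constant expected time exactly when both indices are bounded, and the worst case over all $M$ and all targets is $\Theta(\ln\ln K)$. With $q$ players per arm, constant time is possible exactly when $(\ln M)^{\Omega(1)}\le q+1\le M^{O(1)}$. If players also see requests and rewards, the same bounds hold for worst-case request distributions.

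## 1 Introduction

Xie, Mo, Lian, Wang and Chen [1] introduced a multi-player bandit model for applications such as ride sharing. Requests arrive at random at each arm, several players can share an arm, and the platform publishes the number of players on each arm after every round. An optimal *arm pulling profile* specifies how many players each arm should receive.

Knowing this profile is not enough, because identical players must still decide who goes where. This is the *committing* problem. The algorithm in [1] solves it from the target and the public loads alone. Its bound on the expected time does not depend on the horizon, but it is of order $\sqrt{MK}$ for a balanced target.

*How many rounds does committing really take? For which targets can the time be independent of the size of the system?* The answer turns out not to be monotone in the number of players.

**Example 1.** Suppose each of the $M$ arms needs exactly $q$ players, and let $M\to\infty$. Our results give the following optimal expected times under load feedback.

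| Players per arm | Rounds |
|---|---|
| $q=1$ | between $\Omega(\ln\ln M/\ln\ln\ln M)$ and $O(\ln\ln M)$ |
| $q=\lceil\ln\ln M\rceil$ | $\Theta(\ln\ln M/\ln\ln\ln M)$ |
| $\ln M\le q\le M^{100}$ | $\Theta(1)$ |
| $q=2^M$ | $(1+o(1))\log_2M$ |

There are two obstacles. A large quota is hard to hit exactly, because a random group of mean size $d$ fluctuates by $\sqrt d$. Small quotas are hard because players who have behaved alike must be separated. Our *precision index* $A$ and *separation index* $B$ measure these obstacles. Our contributions are:

- We give an algorithm that reaches every target in $\log_2\max\{A,4\}+O(1+B)$ expected rounds. This is always $O(\ln\ln K)$.
- We prove a lower bound for each index. Both hold for all symmetric algorithms with load feedback, with no limit on memory or computation. The bound for $A$ matches our algorithm in the leading constant.
- We characterize the targets that can be reached in constant expected time.

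One gap remains. When the average load is below $(\ln\ln K)^\varepsilon$, our bounds can differ by a factor of order $\ln(2+B)$, which is $O(\ln\ln\ln K)$ for large $K$.

## 2 Related Work

**Multi-player bandits.** Musical chairs [2] is the standard way to seat identical players on distinct arms. Wang et al. [3] study sharable arms with finite capacities. The model and the committing problem considered here come from [1], which proves no lower bound.

**Coordination through loads.** For a balanced target, Even-Dar and Mansour [4] obtain $O(\ln\ln K+\ln M)$ expected rounds using global load information. Berenbrink et al. [5] obtain $O(\ln\ln K+M^4)$ using local information. They also prove an $\Omega(\ln\ln K)$ lower bound for their two particular protocols. Dhar et al. [6] describe a strategy that balances two restaurants in order $\ln\ln K$ days. They note that order $\ln K$ days suffice for the Kolkata Paise Restaurant problem, where $M=K$ and each player also learns whether it was served. These works consider selfish incentives, whereas our players cooperate. Simulations by Biswas et al. [7] suggest that full utilization in the restaurant problem cannot be reached in bounded time. Theorem 3 proves the analogous statement for load feedback.

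**Techniques.** Our first phase uses the square-root reduction of [4–6]. Doubly exponential decay of collisions, used in our last phase, is familiar from randomized renaming [8]. The lower bounds are related in spirit to those for interpolation search [9] and sparse set disjointness [10]. We use dissociated sets from additive combinatorics [11]. We also use the pinning argument of Montanari [12] and Raghavendra and Tan [13]. The versions we need are proved below.

**Summary of difference.** The committing and balancing results above analyze particular dynamics. We bound the best possible algorithm, target by target. For example, when $M\ln M\le K\le M^{100}$ and the target is balanced, we replace the $O(\ln M)$ bound of [4] by $O(1)$. For two arms, we show that repeated square-root reduction is asymptotically optimal among all strategies with load feedback.

## 3 Platform Model and Problem Formulation

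### 3.1 The committing problem

There are $K\ge3$ players and $M\ge2$ arms. All players know a target $\boldsymbol n=(n_1,\dots,n_M)$ of nonnegative integers with sum $K$. We number the arms so that $n_1\ge\dots\ge n_M$.

In round $t$, each player pulls one arm and the load vector $\boldsymbol y_t$ is published. Write $h_t=(\boldsymbol y_1,\dots,\boldsymbol y_t)$. Players have no identifiers. Each holds a private random *seed*, and the seeds are IID. An *algorithm* is a seed distribution together with functions $f_t$. A player with seed $z$ pulls arm $f_t(h_{t-1},z)$ in round $t$. Define
$$\tau=\min\{t:\boldsymbol y_t=\boldsymbol n\},\qquad T^*(\boldsymbol n)=\inf_{\text{algorithms}}\mathbb E[\tau].$$
All players observe $\tau$, so we may assume that they keep their arms afterwards. Our lower bounds also allow shared randomness, since they hold for each value of it.

In [1], players additionally see the request counts and their own rewards. Proposition 1 treats that feedback.

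### 3.2 Two indices

Write $\ln^+x=\ln\max\{1,x\}$. The **precision index** is
$$A=\frac1M\sum_{m\ge2:\ n_m\ge1}\frac{\ln n_m}{\ln m},\qquad\text{and we set }\bar A=\max\{A,4\}.$$
For an integer $s\ge1$, let $R_s=\sum_{m:n_m>s}n_m$. This is the total room on arms that could hold $s+1$ players. The **separation index** is
$$B=\max_{s\ge1}\frac{\ln^+L_s}{\ln(s+1)},\qquad\text{where } L_s=\frac{\ln\big(K/(1+R_s)\big)}{\ln(2+M/K)}.$$
Constants are absolute unless a dependence is shown. All proofs are in the appendix.

## 4 The Committing Algorithm

### 4.1 Groups and demands

A *group* is a possibly empty set of players whose size is public and whose members know that they belong to it. Players form groups by privately drawing labels. The sizes of $Q$ disjoint label classes can be published in $\lceil Q/(M-1)\rceil$ rounds. In each round, $M-1$ classes get one arm each, and everyone else pulls arm $M$. So $O(M)$ labels cost $O(1)$ rounds.

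Let $K'=\min\{K,M\}$. We reserve the first $K'$ places of the target for the last phase:
$$n'_m=\min\Big\{n_m,\ \Big(K'-\sum_{j<m}n_j\Big)^+\Big\}.$$
The *demand* of arm $m$ starts at $d_m=n_m-n'_m$. Assigning a group to an arm reduces its demand by the size of the group. The unassigned players form the *pool*, which has size $N=K'+\sum_md_m$.

To *draw groups with means $\lambda_i$*, where $\sum_i\lambda_i\le N$, each pool player takes label $i$ with probability $\lambda_i/N$. Groups that are not assigned return to the pool.

Let $H=\max\{H_0,M^{1/10}\}$, where $H_0$ is a large constant. An arm is *heavy* if its demand exceeds $H$.

### 4.2 The four phases

**Algorithm 1.**

1. *Square roots.* Repeatedly give each arm $m\ge2$ with a large demand a group slightly smaller than that demand.
2. *Ladder.* Draw a stock of groups at many scales at once. Once their sizes are public, use them to reduce the heavy demands digit by digit.
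3. *Pairing.* Fill small demands exactly, using pairs of groups with complementary sizes.
4. *Scattering.* Split the pool until all groups of size at least two fit into the reserved places. Fill all other places with single players.

**Lemma 1.** *Phase 1 achieves $d_m\le\max\{H,n_m^{2/\bar A}\}$ for all $m\ge2$ in at most $\log_2\bar A+2$ expected rounds.*

**Lemma 2.** *Phase 2 then leaves at most one heavy arm, in $O(1)$ expected rounds.*

**Lemma 3.** *Phase 3 then leaves a pool of size $O(K')$, in $O(1)$ expected rounds.*

**Lemma 4.** *Phase 4 then reaches $\boldsymbol n$ in $O(1+B)$ expected rounds.*

The appendix specifies each phase in full. Adding the four bounds gives the following theorem.

**Theorem 1.** *For every target, $T^*(\boldsymbol n)\le\log_2\bar A+O(1+B)$.*

The main saving comes from choosing the destination of a group after its size is known. If $m$ arms share a stock, one pair of groups corrects order $\ln m$ bits of a demand. This explains the terms $\ln n_m/\ln m$ in $A$.

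## 5 Lower Bounds

### 5.1 The cost of precision

**Theorem 2.** *There is a constant $C$ such that, if $T\ge3$ and $A\ge CT^32^T$, then every algorithm has $\mathbb P[\tau\le T]\le4^{-T}$.*

The proof works backwards in time. Suppose a set of seeds chosen after round $t$ contains $n_m\pm\Delta$ players. We show that it is close to a set from a short list known one round earlier, with an error of roughly $\Delta^2$. After all rounds are removed, a set from a list fixed in advance would have to beat binomial fluctuations.

### 5.2 The cost of separation

**Theorem 3.** *There is a constant $C$ such that, if $s,T\ge1$ and $L_s\ge(C(s+1)T)^{T+1}$, then every algorithm has $\mathbb P[\tau\le T]\le1/2$.*

Counting players with equal action histories cannot prove this. When $M=K$, three uniformly random rounds make all histories distinct with high probability. Instead, we divide the players into $s+1$ teams and show that many seeds remain possible in every team. A player with such a seed must end on an arm with quota above $s$.

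### 5.3 Putting them together

**Theorem 4.** *The following hold under load feedback.*

*(a) If $K\ge M^2$, then*
$$\log_2\bar A-3\log_2\log_2\bar A-O(1)\ \le\ T^*(\boldsymbol n)\ \le\ \log_2\bar A+O(1).$$

*(b) If $K\le M^2$, then*
$$\Omega\Big(1+\frac{B}{\ln(2+B)}\Big)\ \le\ T^*(\boldsymbol n)\ \le\ O(1+B).$$
*If also $K/M\ge(\ln\ln K)^\varepsilon$ for a fixed $\varepsilon>0$, then $T^*(\boldsymbol n)=\Theta_\varepsilon(1+B)$.*

*(c) On any family of targets, $T^*$ is bounded if and only if $A$ and $B$ are bounded.*

*(d) The supremum of $T^*(\boldsymbol n)$ over all $M$ and all targets with $K$ players is $\Theta(\ln\ln K)$.*

For the target $(q,\dots,q)$, we have $R_s=K$ for $s<q$ and $R_s=0$ for $s\ge q$. Hence
$$A=\Theta\Big(\frac{\ln q}{\ln M}\Big),\qquad B=\frac{\ln\ln M}{\ln(q+1)}+O(1).$$
This gives Example 1 and the constant-time range stated in the abstract.

Algorithm 1 applies to every instance of the model in [1], since it ignores requests and rewards. Once the players agree on an optimal profile, committing therefore costs $O(K\ln\ln K)$ expected regret. The extra feedback can help for particular request distributions, but not in the worst case.

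**Proposition 1.** *For every $\boldsymbol n$, $T$ and $\zeta\in(0,1)$, there is an instance of the model in [1] with unique optimal profile $\boldsymbol n$ and the following property. Theorems 2 and 3 hold, with $\zeta$ added to the probability bounds, even if players see the request counts, their own rewards and whether they were served.*

Consequently, Theorem 4 also holds with full feedback if $T^*(\boldsymbol n)$ denotes the worst case over instances with optimal profile $\boldsymbol n$.

## 6 Conclusion

Two indices of the target govern the time needed to commit from public loads. They decide when constant time is possible. They give the leading constant when $K\ge M^2$ and $A\to\infty$, and the correct order whenever $K/M\ge(\ln\ln K)^\varepsilon$. We have not determined whether the factor $\ln(2+B)$ in Theorem 4(b) can be removed for smaller loads.

## Appendix A. Technical Proofs

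We use the following Chernoff bound. If $X$ is binomial with mean at most $\lambda$, and $0\le w\le\lambda$, then
$$\mathbb P[|X-\mathbb EX|>w]\le2e^{-w^2/(3\lambda)}.\tag{1}$$
In the algorithm, the success of each attempt is decided by public group sizes. A failed attempt can therefore be discarded and repeated.

### A.1 Proof of Lemma 1

In each round, consider every arm $m\ge2$ whose demand $d$ violates the required bound. Draw for it a group with mean $d-\sqrt d\ln d$. Assign the group if its size is within $\sqrt d\ln d$ of this mean. This uses at most $M-1$ labels, and so takes one round.

A success leaves a demand in $[0,2\sqrt d\ln d]$. Thus $x=\ln d$ is replaced by some $x'\le x/2+\ln(2x)$. Put $g(x)=x-10\sqrt x$. For $x\ge400$, the function $g$ is increasing and $g(x)\ge x/2$. Take $\ln H_0\ge400$. If the arm is still heavy, then
$$g(x')\le x/2+\ln(2x)-10\sqrt{x/2}\le g(x)/2.$$
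So each arm needs at most $\lceil\log_2\bar A\rceil$ successes.

By (1), an attempt at demand $d$ fails with probability at most $2e^{-(\ln d)^2/3}\le1/2$. Each success strictly reduces the demand. The expected total number of failures is therefore at most
$$H^{10}\sum_{d>H}4e^{-(\ln d)^2/3}\le1$$
for large $H_0$. The number of rounds is at most $\lceil\log_2\bar A\rceil$ plus the number of failures. ∎

### A.2 Proof of Lemma 2

Suppose there are $h\ge2$ heavy arms. Call the $\lceil hH^{-0.1}\rceil$ with the largest demands *donors*, and call the others *active*. We describe a pass that brings every active demand down to at most $H$. Since $h\le H^{10}$, a constant number of successful passes leaves at most one heavy arm. Implied constants in this proof do not depend on $H_0$.

**The groups.** Let the active demands be $\delta_1\ge\delta_2\ge\cdots$. Starting from $u_0=H/4$, and continuing while $m_k>0$, define
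$$m_k=|\{j:\delta_j^{2/3}>u_k\}|,\qquad r_k=8m_k^{0.001},\qquad u_{k+1}=r_ku_k.$$
Note that $8\le r_k\le8H^{0.01}$. Let $\ell_j$ be the least $k$ with $u_k\ge\delta_j^{2/3}$. If $\ell_j\ge1$, then $u_{\ell_j}\le8H^{0.01}\delta_j^{2/3}\le\delta_j^{0.7}$. In all cases $u_{\ell_j}\le\delta_j/4$.

Draw the following groups simultaneously.

- For each $j$, draw an *entry group* with mean $\delta_j-2u_{\ell_j}$. Its size is required to be within $u_{\ell_j}$ of the mean.
- For each level $k$ and each integer $0\le i\le4r_k$, draw $\lceil8m_k/r_k\rceil$ *stock groups of type $i$*, with mean $(i+\frac12)u_k$. Their sizes are required to lie in $[iu_k,(i+1)u_k]$.

Level $k$ has $O(m_k)$ stock groups.

**The pool is large enough.** The total mean of the stock is
$$O\Big(\sum_km_ku_{k+1}\Big)=O\Big(\sum_{j:\ell_j\ge1}u_{\ell_j}\Big)=O\Big(\sum_j\delta_j^{0.7}\Big)\le H^{-0.1}\sum_j\delta_j.$$
This is at most the total demand of the donors. The entry groups have total mean at most $\sum_j\delta_j$. So all the means sum to at most $N$.

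**There are $O(M)$ labels.** If $k<\ell_j$, then $m_k\ge j$, and so $r_k\ge(j+1)^{0.001}$. Hence $\ell_j\le1000\ln\delta_j/\ln(j+1)$.

Counting a donor, at least $j+1$ arms have demand at least $\delta_j$. One of them has index at least $j+1$. Since $\delta_j>H$ and demands never increase, Lemma 1 gives $\delta_j\le n_{j+1}^{2/\bar A}$. Therefore
$$\sum_km_k=\sum_j\ell_j\le2000MA/\bar A=O(M).$$
By (1), each group violates its requirement with probability at most $2e^{-H^{1/3}/3}$. There are $O(H^{10})$ groups, so all requirements hold with probability at least $1/2$.

**The assignment.** Assign the entry groups. Active arm $j$ now has demand in $[u_{\ell_j},4u_{\ell_j}]$. Process the levels downwards, which needs no further rounds.

At level $k$ there are $m_k$ arms to process, each with a demand $y\in[u_{k+1},4u_{k+1}]$. Put $v=\lfloor y/u_k\rfloor-3$, so that $r_k/2\le v\le4r_k$. The stock initially contains at least
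$$\lceil v/2\rceil\lceil8m_k/r_k\rceil\ge2m_k$$
disjoint pairs whose types sum to $v$. Earlier arms have used at most $2(m_k-1)$ groups of this level, so one such pair is intact. Its total size lies in $[vu_k,(v+2)u_k]$. Assigning it leaves a demand in $[u_k,4u_k]$.

At the end, every active demand is at most $4u_0=H$. ∎

### A.3 Proof of Lemma 3

A pairing pass treats all integers $1\le s\le H$ at once. Suppose $a\ge1$ arms have demand $s$, and put $\bar p=s/(N+1)$. Create $2a$ labels with probabilities $\bar p\,(i-\frac12)/(2a)$, for $i=1,\dots,2a$. These sum to $as/(N+1)$, so the total over all $s$ is below one. At most $2M$ labels are used. Fill as many of the $a$ arms as possible with pairs of these groups whose sizes sum to $s$.

Let $Y_j$ be the number of these $2a$ groups that have size $j$, and let $Z\sim\mathrm{Bin}(N+1,\bar p)$. The function $p\mapsto\mathbb P[\mathrm{Bin}(N,p)=j]$ is unimodal, so its total variation is at most 2. Its integral over $[0,\bar p]$ is $\mathbb P[Z>j]/(N+1)$. Comparing the sum with the integral gives
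$$\mathbb EY_j\ge\frac{2a}s\,\mathbb P[Z>j]-2.$$
Resampling one player's label changes $Y_j$ by at most 2, and only if the old or new label is one of these $2a$. The Efron–Stein inequality gives $\operatorname{Var}Y_j\le4as$.

There are at least $\sum_{0\le j<s/2}\min\{Y_j,Y_{s-j}\}$ disjoint suitable pairs, and this sum has at least $s/2$ terms. So at most $\sum_{j=0}^s(2a/s-Y_j)^+$ arms stay unfilled. Also,
$$\sum_{j=0}^s\mathbb P[Z\le j]=\mathbb E(s+1-Z)^+\le1+\sqrt s.$$
The expected number of unfilled arms is therefore at most $4a/\sqrt s+8s^{3/2}\sqrt M$. After a second pass it is at most $16a/s+40s^{3/2}\sqrt M$.

Multiply by $s$ and sum over $s\le H$. The expected remaining demand of the arms that are not heavy is at most $16M+40H^{7/2}\sqrt M=O(M)$. For a suitable constant $C_1\ge3$, this demand is at most $C_1M$ with probability at least $1/2$.

Finally, suppose there is a heavy arm with demand $d>C_1M$. Draw one group with mean $d-C_1M$. Its complement in the pool has mean at most $3C_1M$, which also bounds the variance. By Chebyshev's inequality, the size is within $C_1M$ of its mean with probability at least $1/2$. In that case assign the group.

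The total demand is now $O(M)$. If $K\le M$, all demands were zero from the start. In both cases $N\le C_2K'$ for a constant $C_2$. ∎

### A.4 Proof of Lemma 4

Let $\theta=\theta_0\sqrt{K'/M}$ for a small constant $\theta_0$. For $i\ge0$, put $\alpha_i=1+2^{i-1}$. Let $U_i$ be the number of pool players in groups of size above $2^i$. After $t\ge1$ splits we require
$$U_i\le K'\theta^{\alpha_i^t}\quad\text{for all }i\ge0.\tag{2}$$
If (2) fails, the phase restarts.

**The splits.** The first split uses $\lceil C_2M/\theta_0^2\rceil$ uniform labels. A player shares its label with at least $2^i$ others with probability at most $\theta^{2\cdot2^i}$. By Markov's inequality, (2) fails at $i$ with probability at most $C_2\theta^{2^i/2}$.

In each later split, a group with size in $(2^j,2^{j+1}]$ splits uniformly over $\lceil M/U_j\rceil$ labels of its own. There are at most $U_j/2^j$ such groups, and $U_j\le M$. So at most $4M$ labels are used in total.

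Suppose (2) holds at time $t$, and let $i\le j$. A member of such a group ends in a group of size above $2^i$ with probability at most
$$(2^{j+1}U_j/M)^{2^i}\le\theta^{\frac34\,2^i\alpha_i^t}.$$
Here we used $2^{j+1}\le\theta^{-\alpha_j/4}$ and $\alpha_j\ge\alpha_i$. By Markov's inequality, (2) fails at $i$ at time $t+1$ with probability at most $\theta^{2^i\alpha_i^t/4}$. For small $\theta_0$, the failure probabilities over all $i$ and $t$ sum to at most $1/2$.

Stop at $t=\lceil2B\rceil+6$. Given $s\ge1$, take $i=\lfloor\log_2s\rfloor$. Then $\alpha_i\ge2^{(i+1)/2}\ge\sqrt{s+1}$, so $\alpha_i^t\ge8\max\{1,L_s\}$. Also $\theta^4\le\min\{1/4,(2+M/K)^{-1}\}$. Thus the number $V_s$ of players in groups of size above $s$ satisfies
$$V_s\le U_i\le\tfrac14\min\{K',1+R_s\}.$$

**The packing.** Let $R'_s=\sum_{m:n'_m>s}n'_m$. The reservation fills arms in decreasing order of quota and leaves at most one arm partly filled. Hence $R'_s\ge\min\{R_s,K'-s\}$. If $V_s>0$, then $s<V_s\le K'/4$ and $R_s\ge1$, so $V_s\le R'_s/2$.

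Place the groups of size at least two into the reserved places, largest first. Suppose a group of size $s+1$ fits nowhere. Then every arm with $n'_m>s$ has at most $s$ free reserved places. Each such arm already holds a group of size above $s$, so its reserved part is more than half full. This contradicts $V_s\le R'_s/2$.

The remaining groups are single players with distinct public labels. Assign them to the remaining places in a fixed order. One more round realizes $\boldsymbol n$. ∎

### A.5 Two technical lemmas for Theorem 2

For both lower bounds, fix $T$. Over $T$ rounds a seed matters only through its finite table of actions. We may therefore take the seeds from a finite set $\Omega$ with a fully supported law $\mu$. Also, $\tau\le T$ is equivalent to $\boldsymbol y_T=\boldsymbol n$.

For $S\subseteq\Omega$, let $N(S)$ be the number of players with seeds in $S$, and let $\lambda(S)=K\mu(S)$. In this subsection and the next, $T\ge3$ and $W=(2M)^T\ge64$.

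A *level-$t$ cell* is a nonempty class of seeds that prescribe the same arms in rounds $1,\dots,t$ along the public history. There are at most $M^t$ cells, and **they are determined by $h_{t-1}$**. Given a set $S$, the *atoms* are the nonempty sets $c\cap S$ and $c\setminus S$, where $c$ is a level-$t$ cell.

**Lemma 5.** *If $t<T$ and $S$ is determined by $h_t$, then*
$$\mathbb E\sum_{\text{atoms }a}\frac{|N(a)-\lambda(a)|}{\sqrt{\lambda(a)}}\le W.$$

*Proof.* Treat membership in $S$ as a binary action in round $t+1$. Fix an action sequence, and let $\Omega=c_0\supseteq\dots\supseteq c_{t+1}$ be the corresponding sets of seeds. Put $\rho_u=N(c_u)/\lambda(c_u)$, or $\rho_u=0$ if $c_u$ is empty.

Given all players' actions before round $u$, the seeds are independent, and each has law $\mu$ conditioned on its cell. So $N(c_u)$ is binomial with parameters $N(c_{u-1})$ and $\lambda(c_u)/\lambda(c_{u-1})$. It follows that $\mathbb E\rho_u\le1$ and
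$$\mathbb E[\lambda(c_u)(\rho_u-\rho_{u-1})^2]\le\mathbb E\rho_{u-1}\le1.$$
Since $\lambda(c_u)$ is nonincreasing in $u$,
$$\mathbb E\Big[\sqrt{\lambda(c_{t+1})}\,|\rho_{t+1}-1|\Big]\le\sum_{u=1}^{t+1}\mathbb E\Big[\sqrt{\lambda(c_u)}\,|\rho_u-\rho_{u-1}|\Big]\le T.$$
Sum over the $2M^t$ sequences and use $2TM^{T-1}\le W$. ∎

**A basis of cells.** Fix $1\le t<T$. Let $\phi(c)\in\{0,1\}^{tM}$ record the arm that cell $c$ pulls in each round, so that $h_t=\sum_cN(c)\phi(c)$. Scan the cells in nonincreasing order of $\lambda$, with a fixed rule for ties. Add a cell to the *basis* whenever all subset sums of the basis vectors remain distinct.

If the basis has $b$ cells, counting the possible sums gives
$$2^b\le\binom{b+M}{M}^t\le\big(e(1+b/M)\big)^{TM}.$$
Using $\ln(1+x)\le\sqrt x$, we obtain $b\le b_0:=9MT^2$.

Each rejected cell $c$ yields a relation
$$\sum_{c'}z_c(c')\phi(c')=0,\qquad z_c(c')\in\{0,\pm1\},\qquad z_c(c)=1.$$
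Its other nonzero entries lie on basis cells $c'$ with $\lambda(c')\ge\lambda(c)$. Fix one such relation for each rejected cell.

Given a threshold $\Gamma$, call a cell *large* if $\lambda(c)\ge\Gamma$. A union $X$ of large cells is *rigid* if $\sum_{c'\subseteq X}z_c(c')=0$ for every large rejected cell $c$. **A rigid set is determined by the basis cells it contains.** For any set $S$, let $S^-$ be the union of the large cells with $\lambda(c\cap S)>\lambda(c)/2$.

**Lemma 6.** *Let $1\le t<T$, $w\ge W$, $\Delta\ge1$ and $\Gamma=w^{18}\Delta^2$. Let $n$ be a fixed number, and let $S$ be determined by $h_t$. Outside an event of probability at most $2w^{-3}$,*
$$|N(S)-n|\le\Delta\quad\Longrightarrow\quad S^-\text{ is rigid and }|N(S^-)-n|\le w^{20}\Delta^2.$$

*Proof.* There are at most $w$ atoms. Call a vector $v$ of atom counts *typical* if $|v_a-\lambda(a)|\le w^4\sqrt{\lambda(a)}$ for all $a$. By Lemma 5, the actual counts are typical except with probability $w^{-3}$.

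A *switch* is a $\{0,\pm1\}$-vector $z$, supported on atoms with $\lambda(a)\ge\Gamma/2$, whose addition to the counts preserves all $t$ load vectors and changes $N(S)$. Its entries sum to zero. Whether a switch exists is determined by $h_t$.

*Case 1: a switch $z$ exists.* Given $h_t$, the atom counts have a multinomial law restricted to the vectors that produce $h_t$. Let $v$ be a typical such vector, and put $J=\lceil6w^3\Delta\rceil$. For $0\le i\le J$ and $z_a\ne0$,
$$|v_a+iz_a-\lambda(a)|\le2w^4\sqrt{\lambda(a)}\le\xi\lambda(a),\qquad\xi=\frac3{w^5\Delta}.$$
So each $v+iz$ is a valid count vector that produces $h_t$.

Each step along $z$ multiplies the multinomial probability by at most $w$ factors. These have the form $\lambda(a)/(\text{new count})$ or $(\text{old count})/\lambda(a)$, and each is at least $1-\xi$. Since $Jw\xi\le21/w<1/2$, each $v+iz$ is at least half as likely as $v$.

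On any line $v+\mathbb Zz$, at most $3\Delta$ vectors satisfy $|N(S)-n|\le\Delta$. Apply the preceding bound to the most likely typical one among them. The typical ones then carry at most a fraction $6\Delta/J\le w^{-3}$ of the probability of the line. Hence the probability that a switch exists, the counts are typical and $|N(S)-n|\le\Delta$ is at most $w^{-3}$.

*Case 2: no switch exists.* No cell has two atoms with $\lambda\ge\Gamma/2$, since moving a player between them would be a switch. So each large cell has exactly one such atom. This atom is a strict majority of the cell, and it lies in $S$ exactly when the cell lies in $S^-$.

If $S^-$ violated the relation $z_c$ of a large cell, then placing $z_c$ on these majority atoms would give a switch. Thus $S^-$ is rigid.

The symmetric difference of $S$ and $S^-$ consists of atoms with $\lambda<\Gamma$. For typical counts it contains at most $w(\Gamma+w^4\sqrt\Gamma)\le2w\Gamma$ players. Finally, $\Delta+2w\Gamma\le w^{20}\Delta^2$. ∎

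### A.6 Proof of Theorem 2

Put $\eta=2^{-T}/40$ and $w_m=n_m^\eta$. Call an arm $m\ge2$ *relevant* if $w_m\ge W$. For a relevant arm define
$$k_m=\frac{\ln w_m-b_0/m^2}{2\ln m},\qquad\Delta_{m,T-1}=1,\qquad\Delta_{m,t-1}=w_m^{20}\Delta_{m,t}^2.$$
Then $\Delta_{m,0}\le w_m^{20\cdot2^{T-1}}=n_m^{1/4}$. Since $\sum_{m=2}^M1/\ln m=O(M/\ln M)$, the hypothesis on $A$ gives
$$\sum_{m\text{ relevant}}k_m\ \ge\ \frac{\eta AM}2-O(MT)-b_0\ >\ Tb_0,\tag{3}$$
provided $C$ is large.

**Short lists.** Let $S_{m,T-1}$ be the set of seeds that pull arm $m$ in round $T$, and put $\mathcal L_{m,T-1}=\{S_{m,T-1}\}$. For $t=T-1,\dots,1$, use level-$t$ cells and the threshold $w_m^{18}\Delta_{m,t}^2$ to define:

- the set $S_{m,t-1}=S_{m,t}^-$;
- the list $\mathcal L_{m,t-1}$ of all rigid sets that contain at most $k_m$ basis cells.

Each list $\mathcal L_{m,t}$ is determined by $h_t$. It has at most $w_m$ members, because
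$$\sum_{0\le i\le k_m}\binom{b_0}i\le m^{2k_m}(1+m^{-2})^{b_0}\le w_m.$$

**A good event.** For each relevant $m$ and each $1\le t<T$, order $\mathcal L_{m,t}$ by a fixed rule and pad it with empty sets to length $\lfloor w_m\rfloor$. Apply Lemma 6 to each position, with $w=w_m$, $\Delta=\Delta_{m,t}$ and $n=n_m$.

The lists $\mathcal L_{m,0}$ are deterministic. Stirling's formula gives $\mathbb P[\mathrm{Bin}(K,p)=j]\le\sqrt{K/(j(K-j))}$ for every $p$ and $0<j<K$. Since $n_m\le K/2$, each $S\in\mathcal L_{m,0}$ satisfies
$$\mathbb P\big[|N(S)-n_m|\le n_m^{1/4}\big]\le9n_m^{-1/4}\le w_m^{-3}.$$
Take a union bound. Outside an event of probability at most $2MT/W^2\le4^{-T}$, all the implications from Lemma 6 hold, and no $S\in\mathcal L_{m,0}$ has $|N(S)-n_m|\le n_m^{1/4}$.

**The contradiction.** Suppose the good event holds and $\boldsymbol y_T=\boldsymbol n$. For each $t$, the sets $S_{m,t}$ are disjoint across $m$. This is clear for $t=T-1$. It is preserved at each step, because two disjoint sets cannot both hold a strict majority of a cell.

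Let $\kappa_m$ be the maximum, over $1\le t<T$, of the number of level-$t$ basis cells in $S_{m,t-1}$. By disjointness, $\sum_m\kappa_m\le Tb_0$. By (3), some relevant arm has $\kappa_m\le k_m$.

For this arm, $N(S_{m,T-1})=n_m$. Downward induction with Lemma 6 shows, for every $t$, that $S_{m,t}\in\mathcal L_{m,t}$ and $|N(S_{m,t})-n_m|\le\Delta_{m,t}$. At $t=0$ this contradicts the good event. ∎

### A.7 Two technical lemmas for Theorem 3

Let $C_0$ be a large constant, and set
$$G=s+1,\qquad D_0=C_0GT\ln(2+M/K),\qquad D_t=(12GT)^tD_0,\qquad k=\Big\lfloor\frac K{G(T+1)}\Big\rfloor.$$
For $C\ge84C_0$, the hypothesis of Theorem 3 gives $K/(1+R_s)\ge e^{7D_T}$. Consequently,
$$k\ge(1+R_s)e^{6D_T},\qquad e(1+M/k)\le e^{D_0}.\tag{4}$$

For the analysis only, form $G$ teams of $(T+1)k$ players. The last $k$ players of each team are its *core*. An observer initially learns the seeds of all players outside the teams. After round $t$, it learns the load vector of each team. It then learns the seeds of the next $j_{g,t}<k$ players of each team $g$. The deterministic numbers $j_{g,t}$ are chosen in Lemma 7. Core seeds are never exposed.

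Let $\mathcal F_t$ be the observer's information after round $t$. It includes $h_t$. Once the public history is fixed, each observation after the start restricts the seeds of a single team. So, given $\mathcal F_t$, the teams are independent and the unexposed players within a team are exchangeable.

Let $\nu_g^t$ be the law of a core seed of team $g$ given $\mathcal F_t$. Then $\nu_g^0=\mu$. Given $\mathcal F_t$, the measure $\nu_g^{t+1}$ depends only on the seeds of team $g$.

**Lemma 7.** *The $j_{g,t}$ can be chosen so that the following holds. If $t<T$ and $X\subseteq\Omega$ is determined by $\mathcal F_t$ and the seeds of the teams other than $g$, then*
$$\mathbb E\big[(\nu_g^{t+1}(X)-\nu_g^t(X))^2\big]\le2\sqrt{TD_0/k}.$$

*Proof.* Let $\gamma_g^t$ be the total variation distance between $\nu_g^t\otimes\nu_g^t$ and the joint law of two core seeds given $\mathcal F_t$. Clearly $\gamma_g^0=0$. We choose the $j_{g,t}$ round by round.

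Let $x_1,\dots,x_{k'}$ be the seeds of team $g$ that are unexposed before round $t$, so $k'\ge2k$. Let $O$ consist of all other seeds. Let $Z$ consist of the first $t$ load vectors of these $k'$ players. By (4), the entropy of $Z$ is at most $T\ln\binom{M+k'-1}{k'}\le Tk'D_0$.

Consider the mutual informations $a_j=I(x_j;Z,O,x_1,\dots,x_{j-1})$. Since the seeds are independent, the chain rule gives $\sum_ja_j\le Tk'D_0$. By exchangeability,
$$a_{j+2}-a_{j+1}=I(x_{j+1};x_{j+2}\mid Z,O,x_1,\dots,x_j)\ge0.$$
Hence $a_{k+1}\le2TD_0$, and this difference is at most $2TD_0/k$ for some $0\le j<k$. Take $j_{g,t}=j$.

Conditioning on $Z,O,x_1,\dots,x_j$ is the same as conditioning on $\mathcal F_t$ and the other teams' seeds. Those seeds do not affect the conditional law of team $g$. Pinsker's and Jensen's inequalities therefore give $\mathbb E\gamma_g^t\le\sqrt{TD_0/k}$.

Now condition on $\mathcal F_t$ and the other teams. The fraction of team $g$'s core seeds that lie in $X$ has mean $\nu_g^t(X)$ and variance at most $1/k+\gamma_g^t$. Its conditional mean after the next observation is $\nu_g^{t+1}(X)$, whose variance is no larger. Taking expectations proves the lemma. ∎

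**Lemma 8.** *Let $t\le T$, $D\ge D_0$ and $V=\{z:\nu_g^t(z)>e^{9TD}\mu(z)\}$. Then $\mathbb E\,\nu_g^t(V)\le2e^{-2D}$.*

*Proof.* We always have $\mu(V)\le e^{-9TD}$. Put $r=\lceil ke^{-2D}\rceil$. By (4), $e(M+k)/r\le e^{3D}$.

Fix $r$ core players of team $g$, and fix the seeds of all other players. The observations, and hence $V$, are then determined by the load vectors of these $r$ players. So $V$ has at most $\binom{M+r-1}r^T\le e^{3DTr}$ possible values. For each value, all $r$ seeds lie in it with probability at most $e^{-9TDr}$.

There are $\binom kr\le e^{3Dr}$ choices of the players. Thus the probability that $V$ contains at least $r$ core seeds is at most $e^{(3+3T-9T)Dr}\le e^{-3D}$. Finally, $\mathbb E\,\nu_g^t(V)$ is the expected fraction of core seeds in $V$. It is at most $(r-1)/k+e^{-3D}\le2e^{-2D}$. ∎

### A.8 Proof of Theorem 3

Define
$$X_t=\{z:\nu_g^t(z)\ge4^{-t}\mu(z)\text{ for every team }g\}.$$
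We claim that, for each $t<T$,
$$\mathbb P\big[\mu(X_t)\ge e^{-D_t}\text{ and }\mu(X_{t+1})<e^{-D_{t+1}}\big]\le\frac1{2T}.\tag{5}$$
Write $D=D_t$, $\beta=4^{-t}$ and $\delta=1/(6GT)$.

**Pruning.** Let $V_g$ be the set from Lemma 8 for team $g$ at time $t+1$. Put
$$\sigma(z)=\sum_g\mathbb E\big[\nu_g^{t+1}(z)\mathbf 1\{z\in V_g\}\,\big|\,\mathcal F_t\big],\qquad Y_0=\{z\in X_t:\sigma(z)\le\delta\beta\mu(z)/4\}.$$
By Lemma 8 and Markov's inequality, $\sum_z\sigma(z)\le2Ge^{-2D}/\delta$ except with probability $\delta$. When this bound holds and $C_0$ is large,
$$\mu(X_t\setminus Y_0)\le8G\,4^T\delta^{-2}e^{-2D}\le e^{-D}/2.$$

**One team at a time.** For $g=1,\dots,G$, let
$$Y_g=\{z\in Y_{g-1}:\nu_g^{t+1}(z)\ge\beta\mu(z)/4\}.$$
The set $Y_{g-1}$ is determined by $\mathcal F_t$ and the earlier teams. Each of the following inequalities fails with probability at most $\delta$:
$$\nu_g^{t+1}(Y_{g-1}\cap V_g)\le\tfrac14\beta\mu(Y_{g-1}),\qquad\nu_g^{t+1}(Y_{g-1})\ge\nu_g^t(Y_{g-1})-\tfrac14\beta e^{-D_T}.\tag{6}$$
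For the first, condition on $\mathcal F_t$ and the earlier teams, and use Markov's inequality with $Y_{g-1}\subseteq Y_0$. For the second, Lemma 7, Chebyshev's inequality and (4) bound the failure probability by $32\cdot16^T\sqrt{TD_0}\,e^{-D_T}\le\delta$.

Suppose (6) holds and $\mu(Y_{g-1})\ge e^{-D_T}$. Then $\nu_g^{t+1}(Y_{g-1})\ge\frac34\beta\mu(Y_{g-1})$. At most $\frac14\beta\mu(Y_{g-1})$ of this mass lies outside $Y_g$, and at most the same amount lies in $V_g$. Hence $\nu_g^{t+1}(Y_g\setminus V_g)\ge\frac14\beta\mu(Y_{g-1})$. By the definition of $V_g$,
$$\mu(Y_g)\ge\tfrac14\beta e^{-9TD}\mu(Y_{g-1})\ge e^{-10TD}\mu(Y_{g-1}).$$

Now suppose that $\mu(X_t)\ge e^{-D}$ and none of these $2G+1$ failures occurs. Induction on $g$ gives
$$\mu(Y_g)\ge\tfrac12e^{-D-10gTD}\ge e^{-D_{t+1}}\ge e^{-D_T}.$$
Since $Y_G\subseteq X_{t+1}$ and $(2G+1)\delta\le1/(2T)$, this proves (5).

**The contradiction.** We have $X_0=\Omega$. By (5), $\mu(X_T)\ge e^{-D_T}$ with probability at least $1/2$. Suppose this holds and $\boldsymbol y_T=\boldsymbol n$. Both events are determined by $\mathcal F_T$.

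Take $z\in X_T$, and let $m=f_T(h_{T-1},z)$. In every team, a player has seed $z$ with positive conditional probability. The team's load on arm $m$ in round $T$ is known to the observer, so that load is at least one. Hence $n_m\ge G>s$.

Thus, in every seed assignment consistent with $\mathcal F_T$, all players with seeds in $X_T$ sit on arms with quota above $s$. There are at most $R_s$ such players. Taking the conditional expectation for the core of team 1 gives
$$R_s\ge k\,\nu_1^T(X_T)\ge k\,4^{-T}e^{-D_T}>R_s,$$
where the last step uses (4). This is a contradiction. ∎

### A.9 Proof of Theorem 4

We first record three estimates.

- We have $A=O(\ln K/\ln M)$.
- If $s\le K/(2M)$, then $R_s\ge K-sM\ge K/2$, so $L_s\le1$.
- For every $s$, we have $\ln^+L_s\le1+\ln\ln K$.

It follows that $A=O(1)$ when $K\le M^2$, and $B=O(1)$ when $K\ge M^2$. Theorem 1 now gives the upper bounds in (a), (b) and (d).

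For the lower bound in (a), take $T=\lfloor\log_2\bar A-3\log_2\log_2\bar A-C'\rfloor$ with $C'$ a large constant. If $T<3$, there is nothing to prove. Otherwise Theorem 2 applies and gives $\mathbb E\tau\ge T(1-4^{-T})\ge T-1$.

For the lower bounds in (b), let $s$ attain the maximum in $B$. Put $x=\ln^+L_s$ and $T=\lfloor cx/\ln(s+1+x)\rfloor$, with $c$ a small constant. If $T\ge1$, then $T\le x$ and $(T+1)\ln(C(s+1)T)\le x$, so Theorem 3 applies. Together with $\tau\ge1$, this gives
$$T^*(\boldsymbol n)=\Omega\Big(1+\frac x{\ln(s+1+x)}\Big).$$
Since $x=B\ln(s+1)$, we have $s+1+x\le(s+1)(1+B)$. This yields the first lower bound.

Now assume $K/M\ge(\ln\ln K)^\varepsilon$ and $B>0$. Then $s>K/(2M)$, so $x\le1+(2s)^{1/\varepsilon}$. Hence $\ln(s+1+x)=O_\varepsilon(\ln(s+1))$, which yields the second lower bound.

Part (c) follows from (a) and (b), because in each regime the other index is bounded. The lower bound in (d) follows from (a) with $M=2$ and the target $(\lceil K/2\rceil,\lfloor K/2\rfloor)$. ∎

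### A.10 Proof of Proposition 1

If $n_m\ge1$, give each request at arm $m$ reward 1. In each round, let its number of requests be $n_m$ with probability $\zeta/(MT)$, and $K$ otherwise. If $n_m=0$, give arm $m$ exactly $K$ requests, each with reward 0.

The profile $\boldsymbol n$ earns $K$ in every round. Any other profile puts more than $n_m$ players on some arm $m$, and so earns less than $K$ in expectation. Thus $\boldsymbol n$ is the unique optimum.

With probability at least $1-\zeta$, every arm receives $K$ requests in each of the first $T$ rounds. On this event every player is served, and its extra feedback is a fixed function of the arm it pulled. Given any algorithm with full feedback, substituting this fixed feedback defines an algorithm in the sense of Section 3.1. With the same seeds, the two algorithms act identically for $T$ rounds on the event. Their probabilities of committing by round $T$ therefore differ by at most $\zeta$. ∎
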